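# BCE vs. CE with Many Classes: Weight Decay Alone Puts BCE Features on a Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

When the feature dimension $d$ is at least $K-1$, where $K$ is the number of classes, cross-entropy (CE) and binary CE (BCE) have the same optimal feature geometry, namely neural collapse. We prove that they differ when $d$ is fixed and $K\to\infty$. We use unconstrained features with weight decay and free biases, and impose no normalization. For $d\ge3$, whenever the optimal BCE objective tends to zero, the rescaled BCE features converge to the uniform distribution on a sphere and align with their classifiers. For $d\ge8$ and every sufficiently small fixed weight decay, the limit is again exactly a sphere, with explicit radius and bias. In the same two regimes, CE features fill a solid ball or become Gaussian. In the first regime both losses reach 100% accuracy, but the accuracy under one common threshold tends to 100% for BCE and to 0% for CE, even if the CE classifier is retrained.

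## 1. Introduction

Consider a task with $K$ classes, and let $h\in\mathbb R^d$ be the feature of a sample from class $k$. A linear classifier with vectors $w_j$ and biases $b_j$ produces the decision scores $z_j=w_j\cdot h-b_j$. The CE loss compares these scores with one another:
$$\mathcal L_{\rm ce}(z)=\log\sum_{j=1}^K e^{z_j-z_k}.$$
The BCE loss compares each of them with zero:
$$\mathcal L_{\rm bce}(z)=\log(1+e^{-z_k})+\sum_{j\ne k}\log(1+e^{z_j}).$$

Li et al. (2025) proved that for $d\ge K-1$ the global minimizers of BCE exhibit neural collapse (NC), as those of CE do. They also observed that BCE separates positive from negative scores by a common threshold much better than CE. Their theorem cannot account for this gap, since both optimal geometries are the same simplex.

The case $K\gg d$ arises in face recognition, where BCE has been particularly successful. Li et al. left it open and speculated that BCE resembles CE there, citing the hyperspherical uniformity theorem of Lu & Steinerberger (2022). That theorem assumes that the features lie on a sphere and are tied to the classifiers. Under weight decay, both properties have to be proved.

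We address two questions. **Q1.** Does BCE with weight decay produce hyperspherical uniformity as $K\to\infty$? **Q2.** Do BCE and CE then differ at their global minima? Our contributions are as follows.

1. We prove that BCE normalizes and equidistributes its features throughout the regime of vanishing objective, for every $d\ge3$.
2. We determine the exact many-class limit of BCE for $d\ge8$ and small fixed weight decay. In this range, the proof also removes the normalization and tying assumptions from the uniformity theorem for bias-free CE.
3. We show that CE with biases has a full-dimensional limit, and deduce the largest possible gap in uniform accuracy between the two losses.

## 2. Related works

### 2.1 CE vs. BCE

Wen et al. (2022) and Zhou et al. (2023) use BCE for face recognition with many identities. Li et al. (2025) compare the losses under weight decay and define the uniform accuracy used below. Li et al. (2026a,b) extend the comparison to normalized features, class imbalance and empty classes, in dimensions large enough to hold a simplex of the observed classes. Bangachev et al. (2025) study the zero-loss configurations of the normalized sigmoid contrastive loss.

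### 2.2 Neural collapse

NC was discovered by Papyan et al. (2020). Its optimality for $d\ge K-1$ is known for CE and related losses (Zhu et al., 2021; Zhou et al., 2022).

For many classes, Wang & Isola (2020) and Lu & Steinerberger (2022) prove uniformity for tied unit vectors. Liu et al. (2023) propose hyperspherical uniformity as the general form of NC. Jiang et al. (2024) and Alcala et al. (2026) analyze softmax codes under spherical constraints. Jiang et al. motivate these constraints partly by finite-$K$ experiments in which weight decay gives unequal lengths. Betser et al. (2026) treat unnormalized contrastive features through a norm-concentration assumption or an additional entropy penalty. To our knowledge, the sphere has not previously been derived from the BCE objective.

Our proofs borrow several ideas. The midpoint coordinate $(w+h)/2$ is due to Minty (1962), and the Gaussian convolution argument appears in Lu & Steinerberger (2022). The treatment of local packings follows the pattern of Hardin & Saff (2005). Packings of least second moment go back to Graham & Sloane (1990), and the exponential limit of imbalanced logistic regression to Owen (2007). Lemma B.3 is in the spirit of affine isoperimetric inequalities (Lutwak, 1996) and of the calibrations of Kim et al. (2010).

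## 3. Main results

We first identify the optimal feature distributions (**Q1**), and then compare their decision scores (**Q2**).

### 3.1 Preliminary

We use the model of Li et al. (2025), with $n_c$ samples per class and no decay on the biases. For $\mu\in\{{\rm ce},{\rm bce}\}$, it minimizes
$$\frac1{n_cK}\sum_{k,i}\mathcal L_\mu\big(Wh_i^{(k)}-b\big)+\frac{\lambda_W}2\|W\|_F^2+\frac{\lambda_H}2\|H\|_F^2$$
over all classifiers, biases and features. Minimizers exist by coercivity, modulo a common shift of the biases for CE.

The objective is strictly convex in each feature. Hence at a minimizer all samples of class $k$ share one feature $h_k$. After rescaling $W$ and $H$ by reciprocal factors, the objective becomes
$$f_\mu=\frac1K\sum_{k=1}^K\Big[\mathcal L_\mu(Wh_k-b)+\frac\lambda2\big(|w_k|^2+|h_k|^2\big)\Big],\qquad\lambda=K\sqrt{n_c\lambda_W\lambda_H}>0 .$$

Throughout, $d$ is fixed, $K\to\infty$, and we consider an arbitrary sequence of global minimizers. We write $X_k\Rightarrow X$ if $\frac1K\sum_k\delta_{X_k}$ converges weakly to the law of $X$. The vector $\Theta$ is uniform on the unit sphere of $\mathbb R^d$.

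The *uniform accuracy* $\mathcal A_{\rm Uni}$ is the maximum, over thresholds $t$, of the fraction of classes $k$ satisfying
$$w_k\cdot h_k-b_k>t\ge\max_{j\ne k}\,(w_j\cdot h_k-b_j).\tag{1}$$

### 3.2 Many-class limits of CE and BCE losses

We begin with CE, which serves as the baseline. Let $\Delta_d$ be the maximal sphere-packing density in $\mathbb R^d$.

**Theorem 3.1 (CE).**

(i) *Suppose $\varepsilon=\lambda K^{2/d}\to0$, and put $R^2=\frac12(K/\Delta_d)^{2/d}\log(1/\varepsilon)$. Then $\min f_{\rm ce}\sim\frac d{d+2}\lambda R^2$ and $(w_k,h_k)/R\Rightarrow(U,U)$, where $U$ is uniform in the unit ball.*

(ii) *Suppose $\lambda\in(0,1)$ is fixed. Then $(w_k,h_k)\Rightarrow(G,G)$, where $G\sim\mathcal N\big(0,\frac{1-\lambda}{\lambda(2-\lambda)}I_d\big)$.*

The next two theorems are our main results.

**Theorem 3.2 (BCE, vanishing objective).** *For every $d\ge3$ there is $c_d\in(0,\infty)$ with the following property. Suppose $\varepsilon=\lambda K^{2/(d-1)}\to0$, and put $R^2=c_dK^{2/(d-1)}\log(1/\varepsilon)$. Then $\min f_{\rm bce}\sim\lambda R^2$, and*
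$$\Big(\frac{w_k}{|w_k|},\frac{h_k}R\Big)\Rightarrow(\Theta,\Theta),\qquad\frac1K\sum_k\Big(\frac{|h_k|}R-1\Big)^2\to0 .$$

The hypothesis is equivalent to $\min f_{\rm bce}\to0$. Indeed, $\min f_{\rm bce}$ increases with $\lambda$, and the estimate $\min f_{\rm bce}\sim c_d\,\varepsilon\log(1/\varepsilon)$ holds however slowly $\varepsilon\to0$.

For fixed $\lambda\in(0,1)$, define $\kappa>0$ by
$$-\frac{Z'(\kappa)}{Z(\kappa)}=\lambda,\qquad\text{where }Z(y)=\mathbb E\,e^{-y(1-\Theta_1)} .$$
There is exactly one solution, since $-Z'/Z$ decreases strictly from $1$ to $0$.

**Theorem 3.3 (BCE, fixed weight decay).** *For every $d\ge8$ there is $\lambda_0(d)>0$ such that, for each fixed $\lambda<\lambda_0(d)$,*
$$(w_k,\;h_k,\;b_k-\log K)\Rightarrow\big(\sqrt\kappa\,\Theta,\;\sqrt\kappa\,\Theta,\;\kappa+\log Z(\kappa)\big),$$
$$\min f_{\rm bce}=\log K+1+\log Z(\kappa)+\lambda\kappa+o(1).$$
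*For the same $d$ and $\lambda$, the minimizers of $f_{\rm ce}$ under the constraint $b=0$ also satisfy $(w_k,h_k)\Rightarrow(\sqrt\kappa\,\Theta,\sqrt\kappa\,\Theta)$.*

**Proof.** The three theorems are proved in Sections A, B and C of the supplementary material. For BCE, we show that the features concentrate on a convex surface, and that the round sphere is the unique best such surface. For Theorem 3.3, a positive definite lower bound on the pair interaction then turns closeness to the sphere into equality. ∎

### 3.3 The decision scores with BCE and CE

**A geometric comparison.** CE with biases can implement the nearest-center rule, so it only needs distinct class centers. BCE needs to cut each center off from all the others by one hyperplane. Its centers must therefore lie on the boundary of their convex hull. This costs one dimension, which explains the exponents $2/(d-1)$ and $2/d$. In return, BCE obtains a common threshold.

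**Corollary 3.4.** *Let $d\ge3$ and $\lambda K^{2/(d-1)}\to0$. The classification accuracy tends to $1$ for both losses, while*
$$\mathcal A_{\rm Uni}^{\rm bce}\to1,\qquad\mathcal A_{\rm Uni}^{\rm ce}\to0 .$$
*The second limit holds for any linear classifiers placed on the CE features, and in both cases of Theorem 3.1.*

**The decision scores.** In Theorem 3.3, the unbiased positive scores $w_k\cdot h_k$ of BCE concentrate at the single value $\kappa$. For CE with the same weight decay, they have a scaled $\chi^2_d$ limit.

**The classifier bias.** In Theorem 3.3, the BCE biases become asymptotically equal, although they are optimized separately. The CE biases do not affect the optimal geometry when $d\ge K-1$, but they do when $K\gg d$. Freeing them changes the limit from a sphere to a Gaussian.

## 4. Discussion

**Range of the parameters.** The constant $\lambda_0(d)$ is not explicit, and we do not claim that $d\ge3$ or $d\ge8$ is necessary. For BCE, we do not treat fixed $\lambda\ge\lambda_0(d)$, or sequences $\lambda\to0$ with $\lambda K^{2/(d-1)}\not\to0$. Theorem 3.2 determines the directions of the classifier vectors but not their individual lengths.

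**Finite $K$ and trained networks.** The results are asymptotic, so they are compatible with the unequal lengths observed by Jiang et al. (2024). They concern global minimizers with unconstrained features, and say nothing about training dynamics or test error.

## 5. Conclusions

CE and BCE share an optimal geometry when the dimension is large, but not when the classes are many. In the regimes studied here, BCE with weight decay produces normalized, equidistributed and aligned features. CE with biases produces full-dimensional features, on which no linear classifier admits a useful common threshold.

---

# Supplementary Material

We put $m=d-1$. The unit sphere $S^m$ has area $\omega$ and uniform probability measure $\sigma$, and $\nu_*$ is the law of $(\Theta,\Theta)$. A prime denotes a second point or an independent copy, and $\Delta x=x-x'$. For a finite configuration, $\mathbb E$ is the average over classes. The volume of a set $V$ is $|V|$. Positive constants $c,C$ depend only on $d$ and on any displayed subscripts.

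With $u=(w+h)/2$, we repeatedly use
$$\Delta w\cdot\Delta h\le|\Delta u|^2,\qquad\tfrac12\big(|w|^2+|h|^2\big)=|u|^2+\tfrac14|w-h|^2.\tag{2}$$

## A. Proofs of Theorem 3.1 and Corollary 3.4

Write $z_{jk}=w_j\cdot h_k-b_j$. Then
$$(z_{kk}-z_{jk})+(z_{jj}-z_{kj})=(w_k-w_j)\cdot(h_k-h_j)\le|u_k-u_j|^2.\tag{3}$$

**Proof of Theorem 3.1(i).** Let $L=\log(1/\varepsilon)$. Take a periodic packing of density close to $\Delta_d$ with minimal distance $\sqrt{2L}$. Let $w_k=h_k$ be its $K$ points nearest the origin, and let $b_k=|h_k|^2/2$. Each sample has loss at most $\sum_{j\ne k}e^{-|h_k-h_j|^2/2}\le Ce^{-L}=o(\lambda R^2)$. Hence
$$\min f_{\rm ce}\le\big(\tfrac d{d+2}+o(1)\big)\lambda R^2=O(\varepsilon L).$$

At a minimizer, all but $o(K)$ classes therefore have loss at most $\varepsilon L^2$. Such a class $k$ has $z_{kk}-z_{jk}\ge(1-o(1))L$ for all $j\ne k$. By (3), the corresponding points $u_k$ are $(1-o(1))\sqrt{2L}$-separated.

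By the definition of $\Delta_d$, every weak limit of the laws of $u_k/R$ has density at most $1/|B|$, where $B$ is the unit ball. Among such laws, the uniform law on $B$ is the only one of least second moment, and that moment is $d/(d+2)$. The upper bound and (2) force this limit, and also force $\mathbb E|w-h|^2=o(R^2)$. ∎

**Proof of Theorem 3.1(ii).** Put $r=1-\lambda$, and let $H_\beta$ be the orthonormal Hermite polynomials of $G\sim\mathcal N(0,\frac r{1-r^2}I_d)$. Mehler's formula states that
$$M(u,u'):=(1-r^2)^{-d/2}e^{u\cdot u'-r(|u|^2+|u'|^2)/2}=\sum_{\beta\in\mathbb N^d}r^{|\beta|}H_\beta(u)H_\beta(u').$$
Let $\alpha_k=-\log\big(\frac1K\sum_je^{z_{jk}-z_{kk}}\big)$ and $a_k=(1-r^2)^{d/4}e^{(\alpha_k-\lambda|u_k|^2)/2}$. The AM–GM inequality and (3) give
$$1=\frac1{K^2}\sum_{j,k}e^{\alpha_k+z_{jk}-z_{kk}}\ge\mathbb E\mathbb E'\,aa'M(u,u')=\sum_\beta r^{|\beta|}\big(\mathbb E\,aH_\beta(u)\big)^2.\tag{4}$$
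In particular, $\mathbb Ea\le1$. Moreover,
$$f_{\rm ce}-\log K-\tfrac d2\log(1-r^2)=2\,\mathbb E(a-1-\log a)+2(1-\mathbb Ea)+\tfrac\lambda4\mathbb E|w-h|^2,\tag{5}$$
and all three terms on the right are nonnegative.

For an upper bound, draw $w_k=h_k$ independently from the law of $G$, and set $b_k=r|h_k|^2/2$. The left side of (5) becomes $\frac1K\sum_k\log\frac1K\sum_jM(h_k,h_j)$. By Jensen's inequality, its expectation is at most $\mathbb E\log(1+M(G,G)/K)$. This tends to zero by dominated convergence.

Thus at minimizers $\mathbb E|a-1|\to0$ and $\mathbb E|w-h|^2\to0$. By (4), $\mathbb E\,aH_\beta(u)\to0$ for $\beta\ne0$. The method of moments shows that the $a$-weighted laws of $u$ converge to the law of $G$, and hence so do the unweighted ones. ∎

**Proof of Corollary 3.4.** Both optimal objectives tend to zero. A sample with loss below $\log2$ is classified correctly, and for BCE it also satisfies (1) with $t=0$. This proves the claims on classification accuracy and on BCE.

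For any linear classifier, each class satisfying (1) is strictly separated by a hyperplane from all other such classes. Suppose that, along a subsequence, these classes make up a fraction of the CE classes that is bounded away from zero. After the rescaling of Theorem 3.1, their empirical sub-measures have a nonzero limit point, which is dominated by an absolutely continuous law.

Passing to the limit in the unit normals, every point of its support lies on a supporting hyperplane of that support. The support is therefore contained in the boundary of a convex set, which has volume zero. This is a contradiction. ∎

## B. Proof of Theorem 3.2

Let ${\rm sp}(y)=\log(1+e^y)$. Grouping the BCE terms by classifier gives $f_{\rm bce}=\frac1K\sum_k[l_k+\frac\lambda2(|w_k|^2+|h_k|^2)]$, where
$$l_k={\rm sp}(-z_{kk})+\sum_{j\ne k}{\rm sp}\big(z_{kk}-w_k\cdot(h_k-h_j)\big).\tag{6}$$
The scores $z_{kk}$ are free variables, because the biases are. Translating all features with the $z_{kk}$ fixed preserves (6). Hence a minimizer has $\sum_kh_k=0$.

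A *marked packing* is a family of points $y_k$ with marks $t_k>0$ such that
$$|y_k-y_j|^2\ge1/t_k+1/t_j\qquad(j\ne k).$$
Let $E(N)$ be the infimum of $\sum_kt_k^2$ over $N$-point marked packings in $[0,1]^m$. Put
$$e_m=\liminf_{N\to\infty}\frac{E(N)}{N^{1+4/m}},\qquad c_d=2\sqrt{e_m}\,\omega^{-2/m}.$$
Lemma B.2 shows that $0<e_m<\infty$. With $L=\log(1/\varepsilon)$ and $T=\sqrt{e_m}(K/\omega)^{2/m}$, we have $R^2=2LT$.

**Proof of Theorem 3.2.** *Upper bound.* Fix $\delta>0$, and take the marked packing $(\theta_k,t_k)$ on $S^m$ from Lemma B.2(iii). Set
$$h_k=R\Big(1+\frac1{2t_k}\Big)\theta_k,\qquad w_k=\frac{Rt_k}T\theta_k,\qquad z_{kk}=L .$$
Then
$$w_k\cdot(h_k-h_j)\ge2L+Lt_k\big(|\theta_k-\theta_j|^2-1/t_k-1/t_j\big).$$
The last term is nonnegative. The points are $c_\delta K^{-1/m}$-separated and the marks have order $K^{2/m}$. Summing the resulting Gaussian tails in (6) gives $l_k\le C_\delta e^{-L}=o(\lambda R^2)$. Since $\delta$ is arbitrary,
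$$\min f_{\rm bce}\le(1+o(1))\lambda R^2=O(\varepsilon L).\tag{7}$$

*Lower bound.* At a minimizer, call $k$ good if $l_k\le\varepsilon L^2$. By (7), all but $o(K)$ classes are good. There is $L'\sim L$ such that every good $k$ satisfies $w_k\cdot(h_k-h_j)\ge2L'$ for all $j\ne k$.

Put $x_k=h_k/R$, $t_k=R|w_k|/(2L')$ and $n_k=w_k/|w_k|$, with $n_k$ arbitrary if $w_k=0$. For good $k$,
$$n_k\cdot(x_k-x_j)\ge1/t_k\qquad(j\ne k).\tag{8}$$

By (7), $\mathbb E|x|^2$ is bounded. Pass to a subsequence along which the laws of $(n_k,x_k)$ converge to some $\nu$. Then $\int x\,d\nu=0$, and by (8) the measure $\nu$ satisfies the hypotheses of Lemma B.3. Take $\mathcal D,O_i,\nu_i,e_i,V_i$ from that lemma.

The set $O_i$ contains $(\nu_i+o(1))K$ good classes. By (8) and Lemma B.1, their images under $y_{e_i}$, with marks $t_k$, form a marked packing in $V_i$. Lemma B.2(ii) and the inequality $s^{4/m}\ge1+\frac4m\log s$ give
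$$\liminf\frac{\mathbb E|w|^2}{R^2}\ge\sum_i\nu_i\Big(\frac{\omega\nu_i}{|V_i|}\Big)^{4/m}\ge2-\delta+\frac4m(\mathcal D-\delta)-\int|x|^2d\nu .$$

Let $\delta\to0$. By (7), $\limsup\big(\mathbb E|w|^2/R^2+\mathbb E|x|^2\big)\le2$, while $\liminf\mathbb E|x|^2\ge\int|x|^2d\nu$. Hence $\mathcal D=0$ and $\nu=\nu_*$. It also follows that $\mathbb E|x|^2\to1$ and $\mathbb E|w|^2/R^2\to1$. This holds along every convergent subsequence, which proves the theorem. ∎

For a unit vector $e$, let $P_e$ be the orthogonal projection onto $e^\perp$. When $n\cdot e>0$, define
$$y_e(n,x)=\tfrac12P_e\Big(x+\frac n{n\cdot e}\Big).$$

**Lemma B.1.** *If $n\cdot e>0$ and $n'\cdot e>0$, then*
$$\frac{n\cdot(x-x')}{n\cdot e}+\frac{n'\cdot(x'-x)}{n'\cdot e}\le|y_e(n,x)-y_e(n',x')|^2 .$$

**Proof.** The vector $\xi=\frac n{n\cdot e}-\frac{n'}{n'\cdot e}$ lies in $e^\perp$. So the left side equals $\xi\cdot P_e\Delta x$, which is at most $\frac14|\xi+P_e\Delta x|^2$. ∎

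**Lemma B.2.**

(i) $0<e_m<\infty$.

(ii) *Let $V\subset\mathbb R^m$ be a finite union of cubes of a grid. As $N\to\infty$, every $N$-point marked packing in $V$ has $\sum_kt_k^2\ge(e_m-o(1))N^{1+4/m}|V|^{-4/m}$.*

(iii) *For $\delta>0$ and large $K$, there is a $K$-point marked packing on $S^m$ with $\frac1K\sum_kt_k^2\le(1+\delta)T^2$ and $c_\delta\le t_kK^{-2/m}\le C_\delta$.*

**Proof.** (i) A grid with equal marks shows that $e_m<\infty$. Among any $N$ points of the unit cube, at least half have a neighbor within distance $CN^{-1/m}$. Their marks are at least $cN^{2/m}$, so $e_m>0$.

(ii) Scaling the points by $\alpha$ and the marks by $\alpha^{-2}$ preserves marked packings. Apply $E(N)\ge(e_m-\delta)N^{1+4/m}-C_\delta$ in each cube, and sum using convexity.

(iii) Choose a large $N$ and a packing that nearly attains the liminf. Raise all marks to at least $N^{1/m}$, at an extra cost of at most $N^{1+2/m}$. Repeating this packing with period $1+2N^{-1/(2m)}$ gives a periodic marked packing. If its number density is $\varrho$, its mean squared mark is $(e_m+o_N(1))\varrho^{4/m}$. This relation is invariant under scaling.

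Cover all but an arbitrarily small part of $S^m$ by finitely many small disjoint closed caps. Project each cap orthogonally onto its tangent plane. The resulting discs have total volume arbitrarily close to $\omega$.

Fill the discs with the periodic packing, scaled to give $K+o(K)$ points and at least $K$, and discard the surplus. Lifting the points back to the caps does not decrease distances. The marks have order $K^{2/m}$, so pairs in different caps satisfy the constraint for large $K$. ∎

The next lemma singles out the round sphere.

**Lemma B.3.** *Let $d\ge3$, and let $\nu$ be a probability measure on $S^m\times\mathbb R^d$ with $\int|x|^2d\nu<\infty$ and $\int x\,d\nu=0$. Suppose that $n\cdot(x-x')\ge0$ for all $(n,x),(n',x')\in\operatorname{supp}\nu$. Then there is $\mathcal D\ge0$, which vanishes only if $\nu=\nu_*$, with the following property.*

*For every $\delta>0$ there are finitely many disjoint bounded open sets $O_i$, unit vectors $e_i$, and finite unions of grid cubes $V_i\subset e_i^\perp$, such that:*

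- *$\nu(\partial O_i)=0$, $\nu_i:=\nu(O_i)>0$, and $\sum_i\nu_i\ge1-\delta$;*
- *$n\cdot e_i\ge\frac12$ and $y_{e_i}(n,x)\in V_i$ on $O_i$;*
- *the following inequality holds:*
$$\sum_i\nu_i\log\frac{\omega\nu_i}{|V_i|}+\frac m4\Big(\int|x|^2d\nu-1\Big)\ge\mathcal D-\delta .\tag{9}$$

**Proof.** *The parallel surface.* Let $\mathcal C$ be the closed convex hull of the points $x$ occurring in $\operatorname{supp}\nu$. It contains their mean $0$. For $(n,x)\in\operatorname{supp}\nu$, the vector $n$ is an outer normal of $\mathcal C$ at $x$, so $n\cdot x\ge0$.

Thus $u=(n+x)/2$ lies on $\Sigma=\partial\big(\frac12(\mathcal C+B)\big)$, where $B$ is the closed unit ball. This is a $C^1$ hypersurface with normal $n$ at $u$. Since $\Delta n\cdot\Delta x\ge0$, we have $|\Delta n|,|\Delta x|\le2|\Delta u|$.

The origin is interior to $\mathcal C+B$, so the radial projection $\hat u=u/|u|$ is injective on $\Sigma$. The area element of $\Sigma$ is
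$$\omega\,j\,d\sigma(\hat u),\qquad j=\frac{|u|^d}{u\cdot n}.$$

*A pointwise inequality.* We claim that
$$D:=\tfrac m4(|x|^2-1)-\log j\ge0,$$
with equality only if $x=n$. Put $U=|u|^2$ and $s=u\cdot n\in[\frac12,\sqrt U]$. Then
$$D=m(U-s)-\tfrac d2\log U+\log s,$$
which is concave in $s$. It suffices to check the two endpoints.

- At $s=\sqrt U$, we have $D=m(s^2-s-\log s)\ge m(s-1)^2$.
- At $s=\frac12$, minimizing over $U$ gives $D\ge\frac12+\frac d2\log\frac{2m}d-\log2$. For $d\ge3$, this is at least $\frac12+\frac32\log\frac43-\log2>0$.

This proves the claim. Define
$$\mathcal D=\min\Big\{1,\ {\rm KL}(\hat u_\#\nu\,\|\,\sigma)+\int D\,d\nu\Big\}.$$
If $\mathcal D=0$, then $x=n=\hat u$ almost surely and $\hat u$ is uniform, so $\nu=\nu_*$.

*Discretization.* By the Donsker–Varadhan formula, the relative entropy above is the supremum of $\int\psi(\hat u)\,d\nu$ over continuous $\psi$ with $\int e^\psi d\sigma=1$. Choose such a $\psi$ with $\int(\psi(\hat u)+D)\,d\nu\ge\mathcal D-\delta/2$. The function $\Phi=\psi(\hat u)-\log j$ is continuous on $\operatorname{supp}\nu$ and integrable.

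Fix a compact $F\subset\operatorname{supp}\nu$ carrying almost all the mass. Exhaust $F$, up to arbitrarily small mass, by finitely many disjoint compact sets $F_i$ of positive mass and diameter at most $\eta$. Pick a point in each $F_i$, and let $e_i$ and $\Phi_i$ be the values of $n$ and $\Phi$ there.

On $F_i$, the map $y_{e_i}=P_{e_i}u+\frac12\big(\frac1{n\cdot e_i}-1\big)P_{e_i}n$ is a $(1+C\eta)$-Lipschitz function of $u$. Therefore
$$|y_{e_i}(F_i)|\le(1+C\eta)^m\,\omega\int_{\hat u(F_i)}j\,d\sigma .$$
The sets $\hat u(F_i)$ are disjoint. Uniform continuity on $F$ then gives $\sum_ie^{\Phi_i}|y_{e_i}(F_i)|/\omega\le1+o_\eta(1)$.

Choose $V_i$ containing $y_{e_i}(F_i)$ in its interior, with arbitrarily small excess volume. Then choose sufficiently small disjoint neighborhoods $O_i$ of the $F_i$ with $\nu$-null boundaries. The inequality $\log s\ge1-1/s$ gives
$$\sum_i\nu_i\log\frac{\omega\nu_i}{|V_i|}\ge\sum_i\nu_i\Phi_i+\sum_i\nu_i-\sum_i\frac{e^{\Phi_i}|V_i|}\omega .$$
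For sufficiently fine choices, the right side is at least $\int\Phi\,d\nu-\delta/2$. This proves (9). ∎

## C. Proof of Theorem 3.3

Throughout this section, $d\ge8$. For a law $\Pi$ of $(w,h,\gamma)$ with $\mathbb E(|w|^2+|h|^2+|\gamma|)<\infty$, define
$$I(\Pi)=\mathbb E\mathbb E'e^{\gamma+w\cdot(h'-h)},\qquad J(\Pi)=\mathbb E\Big[-\gamma+\frac\lambda2\big(|w|^2+|h|^2\big)\Big]+I(\Pi)-1 .$$
The optimal choice of $\gamma$ is $-\log\mathbb E'e^{w\cdot(h'-h)}$, which is integrable whenever $J<\infty$. It turns $J$ into
$$\mathbb E\log\mathbb E'e^{w\cdot(h'-h)}+\tfrac\lambda2\mathbb E\big(|w|^2+|h|^2\big).\tag{10}$$
Let $\Pi_*$ be the law of $(\sqrt\kappa\,\Theta,\sqrt\kappa\,\Theta,-\log Z(\kappa))$. Then $J(\Pi_*)=\log Z(\kappa)+\lambda\kappa$.

**Theorem C.1.** *For all sufficiently small $\lambda$, the unique minimizer of $J$ is $\Pi_*$.*

**Proof of Theorem 3.3.** Put $\gamma_k=\min(z_{kk},0)+\log K$ and $\phi_K(y)=K\log(1+e^y/K)$. Let $\Pi_K$ be the empirical law of $(w_k,h_k,\gamma_k)$. Define $J_K$ as $J$, but with $I$ replaced by
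$$I_K=\frac1{K^2}\sum_{j\ne k}\phi_K\big(\gamma_k+w_k\cdot(h_j-h_k)\big).$$
By (6), $f_{\rm bce}-\log K-1\ge J_K(\Pi_K)$.

Configurations equidistributed on the sphere of radius $\sqrt\kappa$, with $w_k=h_k$ and $z_{kk}=-\log(KZ(\kappa))$, give
$$\limsup\,(\min f_{\rm bce}-\log K-1)\le J(\Pi_*).$$
By Lemma C.2, the laws $\Pi_K$ of minimizers are tight, and every limit point has $J\le J(\Pi_*)$. Theorem C.1 now gives $\Pi_K\to\Pi_*$ and convergence of the optimal values. The limit of the biases follows because $b_k-\log K=w_k\cdot h_k-\gamma_k$ for all but $o(K)$ classes.

For CE with $b=0$, the quantity $f_{\rm ce}-\log K$ is exactly (10) for the empirical law, with $w$ and $h$ exchanged. The same argument applies. ∎

To prove Theorem C.1, take any sequence $\lambda\to0$ and any minimizers $\Pi$ of $J$, which exist by Lemma C.2. It suffices to show that eventually $\Pi=\Pi_*$. All $o(1)$ terms below are uniform over a set of full $\Pi$-measure.

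Put $\ell(y)=-yZ'(y)/Z(y)$. Laplace's method, applied to $Z$, $Z'$ and $Z''$, gives
$$Z(y)\sim\omega^{-1}(2\pi/y)^{m/2},\qquad\ell(y)\to m/2,\qquad y\ell'(y)\to0\qquad(y\to\infty).\tag{11}$$
As $\lambda\to0$, we have $\kappa\to\infty$ and $\ell:=\ell(\kappa)=\lambda\kappa\to m/2$. Write $Z=Z(\kappa)$, and use the coordinates
$$w=\sqrt\kappa\,tn\quad(t\ge0,\ |n|=1),\qquad h=\sqrt\kappa\,x,\qquad\gamma=g-\log Z .$$
Also put
$$q=\tfrac\ell2\big(t^2+|x|^2-2\big),\qquad a=1+\tfrac12(g-q).$$
Then
$$I=Z^{-1}\mathbb E\mathbb E'e^{g-\kappa tn\cdot(x-x')},\qquad J(\Pi)-J(\Pi_*)=\mathbb E(q-g)+I-1 .\tag{12}$$

**Proof of Theorem C.1.** By Lemmas C.4 and C.5,
$$I=1,\qquad a\ge\tfrac12,\qquad\mathbb Ea\ge1,\qquad|x-n|=o(1),\qquad\kappa t/\log\kappa\to\infty .$$
Let $v,\theta,\varphi$ be the functions of $(n,x)$ from Lemma C.6, and let $S=|\Delta v|^2+(\Delta\varphi)^2$. Define
$$\tau=e^s=\frac{e^\varphi}t,\qquad p=\frac\tau{\tau+\tau'},\qquad T=\frac2{\tau+\tau'},\qquad\chi(y)=\log\cosh\frac y2 .$$
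Then $4p(1-p)=e^{-2\chi(\Delta s)}$ and $\log T=-\frac{s+s'}2-\chi(\Delta s)$. Moreover, $\kappa T/\log\kappa\to\infty$.

Consider the kernel
$$k=Z^{-1}T^{d/2}e^{-\kappa T|\Delta\theta|^2/2}.$$
Up to a constant factor, it is the $L^2$ inner product of the densities of $\mathcal N(\theta,\frac\tau{2\kappa}I_d)$ and $\mathcal N(\theta',\frac{\tau'}{2\kappa}I_d)$. It is therefore positive definite.

*Step 1: a pointwise lower bound.* Symmetrize (12), and apply Lemma C.3 with $A=q-\kappa tn\cdot(x-x')$. Lemma C.6 then gives
$$I\ge\mathbb E\mathbb E'\,aa'k\,e^{\Psi-\mathcal R},\tag{13}$$
where
$$\Psi=-3\chi(\Delta s)+pq+(1-p)q'-\tfrac d2\log T+c\kappa TS,$$
$$\mathcal R=C\kappa T\big(|v|^2+|v'|^2\big)\mathbf 1_{\{|\Delta\theta|\ge1/4\}}.$$
Put $\iota=\frac d2-\ell$, so that $\iota\to\frac12$. We claim that
$$\Psi\ge\tfrac\iota2(s+s')+\tfrac35\big(\chi(s)+\chi(s')\big)+\tfrac1{20}\big(|v|^2+|v'|^2\big).\tag{14}$$

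By the definition of $\varphi$, we have $q=\frac\ell2(t^2-1-2\varphi)+\frac\ell6|v|^2$. Put $\hat\varphi=(1-p)\varphi+p\varphi'$ and $Y=2\hat\varphi-s-s'$. Convexity gives
$$pt^2+(1-p)t'^2=\frac{(1-p)e^{2\varphi}+pe^{2\varphi'}}{\tau\tau'}\ge e^Y .$$
Let $v_-$ and $v_+$ be the smaller and the larger of $|v|$ and $|v'|$. Then
$$\Psi-\tfrac\iota2(s+s')\ge\big(\tfrac d2-3\big)\chi(\Delta s)+\tfrac\ell2(e^Y-1-Y)-\ell(2p-1)\Delta\varphi+\tfrac\ell6v_-^2+c\kappa TS .$$

Since $d\ge8$, we have $\frac d2-3\ge1$, and eventually $\ell\ge3.4$. We use three elementary bounds:

- $e^Y-1-Y\ge2\log\frac{1+e^Y}2-Y=2\chi(Y)$.
- $(2p-1)^2\le2\chi(\Delta s)$, so $\ell|(2p-1)\Delta\varphi|\le\frac25\chi(\Delta s)+CS$.
- $v_+^2\le1.02\,v_-^2+51S$, so $\frac\ell6v_-^2\ge0.55\,v_+^2-CS$.

The term $c\kappa TS$ absorbs the terms $CS$. This leaves
$$\Psi-\tfrac\iota2(s+s')\ge\tfrac35\chi(\Delta s)+3\chi(Y)+0.55\,v_+^2 .$$

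The function $\chi$ is even and convex, and $\chi(y)/y^2$ decreases from $\frac18$ as $|y|$ grows. Hence
$$\chi(s+s')\le\tfrac34\chi\big(\tfrac83\hat\varphi\big)+\tfrac14\chi(4Y)\le\tfrac23\hat\varphi^2+4\chi(Y).$$
Eventually $\hat\varphi^2\le1.1\,v_+^2$. Finally, the product formula for $\cosh$ gives $\chi(s)+\chi(s')\le\chi(s+s')+\chi(\Delta s)$. Together these prove (14).

*Step 2: the potential of the sphere.* Let $T_1=2/(1+\tau)$. Integrating $k$ over $\theta'\sim\sigma$ with $\tau'=1$ gives
$$P(\tau)=T_1^{d/2}\,Z(\kappa T_1)/Z(\kappa),\qquad P(1)=1 .$$
We have
$$\log P=\iota\log T_1-\int_\kappa^{\kappa T_1}\big(\ell(y)-\ell\big)\frac{dy}y .$$
Both limits of integration tend to infinity, and $|\log T_1|\le|s|$. By (11), the integral is $o(1)\min(|s|,s^2)$, which is $o(1)\chi(s)$. Since $\log T_1=-\frac s2-\chi(s)$, we eventually have
$$-\log P\le\tfrac\iota2s+\tfrac{11}{20}\chi(s).$$

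Define
$$\Gamma=\min\{1,\chi(s)+|v|^2\},\qquad G=\frac{1+\Gamma/20}{P(\tau)} .$$
By (14), $e^\Psi\ge GG'$.

Since $1/\kappa\le T_1\le2$, we have $G\le\kappa^C$. As $\kappa T/\log\kappa\to\infty$,
$$GG'k\,\mathcal R\le\kappa^C(\kappa T)^{d/2+1}e^{-\kappa T/32}(\Gamma+\Gamma')=o(1)(\Gamma+\Gamma').$$

*Step 3: equality.* Use $e^{-\mathcal R}\ge1-\mathcal R$ in (13). Then apply the Cauchy–Schwarz inequality for $k$ against the measure $\sigma\otimes\delta_1$ on $(\theta,\tau)$, whose energy is $1$. This gives
$$1\ge(\mathbb E\,aGP)^2-o(1)\,\mathbb Ea\;\mathbb E(a\Gamma)\ge(\mathbb Ea)^2+\big(\tfrac1{10}-o(1)\big)\,\mathbb Ea\;\mathbb E(a\Gamma).$$
Since $\mathbb Ea\ge1$ and $a\ge\frac12$, eventually $\mathbb Ea=1$ and $\Gamma=0$ almost surely. Thus $x=n=\theta$, $t=1$ and $q=0$.

Applying AM–GM directly in (12) now gives
$$1\ge\mathbb E\mathbb E'e^{a-1}e^{a'-1}k\ge\big(\mathbb Ee^{a-1}\big)^2\ge(\mathbb Ea)^2=1 .$$
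Equality forces $a=1$, so $g=0$. It also forces the law of $\theta$ to have the same Gaussian convolution as $\sigma$, and hence to equal $\sigma$. Therefore $\Pi=\Pi_*$. ∎

**Lemma C.2.** *Fix $\lambda>0$. A sequence of laws with $J$ bounded above is tight, and $J$ is weakly lower semicontinuous along it. Likewise, a sequence $\Pi_K$ with $\gamma_k\le\log K$ and $J_K(\Pi_K)$ bounded above is tight, and $\Pi_K\to\Pi$ implies $J(\Pi)\le\liminf J_K(\Pi_K)$.*

**Proof.** Let $I$ stand for $I$ or $I_K$, and put $M=\frac12\mathbb E(|w|^2+|h|^2)$. For each unit grid cube $Q$, let $\pi_Q$ be the mass of $\{\gamma\ge s,\ u\in Q\}$.

For two points in this set, (2) shows that one of their two exponents is at least $s-d/2$. Hence
$$\sum_Q\pi_Q^2\le C(1+I)e^{-s}.$$
In the finite case we may assume $s\le\log K$. Then $\phi_K(s-d/2)\ge ce^s$, and the omitted diagonal has mass at most $1/K\le e^{-s}$.

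By the Cauchy–Schwarz and Markov inequalities, for $r\ge1$,
$$\Pi(\gamma\ge s)\le C\big(r^d(1+I)e^{-s}\big)^{1/2}+M/r^2 .$$
Taking $r^2=(1+M)e^{y/d}$ gives
$$\Pi\big(\gamma\ge\log(1+I)+\tfrac d2\log(1+M)+y\big)\le Ce^{-y/d}\qquad(y\ge0).$$
So an upper bound on the objective bounds $I$, $M$ and $\mathbb E|\gamma|$, and makes $\gamma_+$ uniformly integrable. This gives tightness, and lower semicontinuity of $-\mathbb E\gamma$.

The other terms have nonnegative continuous integrands. For $I_K$, use $\phi_K\ge\min(\phi_N,N)$ for $K\ge N$, for which the diagonal contributes at most $N/K$. Then let $K\to\infty$ and $N\to\infty$ in turn. ∎

**Lemma C.3.** *For real $a,a',A,A'$ and $0<p<1$,*
$$\tfrac12\big(e^{2(a-1)+A}+e^{2(a'-1)+A'}\big)\ge a_+a'_+\,\big(4p(1-p)\big)^{3/2}e^{pA+(1-p)A'} .$$

**Proof.** Weighted AM–GM bounds the left side below by
$$\frac{e^{2pa-1}\,e^{2(1-p)a'-1}}{2p^p(1-p)^{1-p}}\,e^{pA+(1-p)A'} .$$
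Since $e^{y-1}\ge y_+$, the numerator is at least $4p(1-p)a_+a'_+$. With $y=2p-1$, the logarithm of the denominator is
$$\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\le\sum_{i\ge1}\frac{y^{2i}}{2i}=-\tfrac12\log\big(4p(1-p)\big).\qquad∎$$

**Lemma C.4.** *Let $\Pi$ minimize $J$, and put $\rho(x)=Z^{-1}\mathbb E'e^{g'+\kappa t'n'\cdot(x-x')}$. Then $I=1$, $\mathbb Ex=0$, $\mathbb Et^2=\mathbb E|x|^2$ and $\mathbb E(q-g)\le0$. Almost surely,*
$$e^g\,\mathbb E'e^{\kappa tn\cdot(x'-x)}=Z,\qquad\rho(x)\le1+g-q .\tag{15}$$
*Consequently $\mathbb Ea\ge1$, $a\ge\frac12$, and*
$$-1-\ell\le g\le\log Z+\kappa t|x| .\tag{16}$$
*In particular, $\kappa t|x|\ge\log\kappa$ for small $\lambda$.*

**Proof.** Optimality of $\gamma$ gives the first part of (15), and hence $I=1$. Then (12) gives $\mathbb E(q-g)\le0$. Translations of $h$ and rescalings $(w,h)\mapsto(\alpha w,h/\alpha)$ preserve $I$, which gives the two moment identities.

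Now vary $\Pi$ to $(1+\epsilon\psi)\Pi$, with $\psi$ bounded and of mean zero. This shows that $q-g+\rho(x)$ is almost surely constant. Its mean is at most $1$, which gives the second part of (15).

The lower bound in (16) follows from $\rho\ge0$ and $q\ge-\ell$. The upper bound is Jensen's inequality in (15). The last claim uses (11). ∎

**Lemma C.5.** *As $\lambda\to0$, minimizers of $J$ satisfy*
$$\operatorname{ess\,sup}|x-n|\to0,\qquad\operatorname{ess\,inf}\,\kappa t/\log\kappa\to\infty .$$

**Proof.** For an event $O$, let $I_O$ be the part of $I$ coming from $O\times O$. Define
$$\mathcal E(O)=\mathbb E\big[\big(\tfrac m4(t^2-1)-g\big)\mathbf 1_O\big]+I_O-\Pi(O).$$
This quantity is superadditive over disjoint events.

*Step 1: a local bound.* Suppose that $\Pi(O)>0$ and that $n\cdot e\ge\frac12$ on $O$. In this step, put $\tau=1/(t\,n\cdot e)$ and $q_0=\frac m4(\tau^{-2}-1)$, and define $p$ and $T$ from $\tau,\tau'$ as before. Then
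$$pq_0+(1-p)q_0'=\frac m4\Big(\frac1{\tau\tau'}-1\Big)\ge-\frac m4\log(\tau\tau').$$
Since $m\ge6$, we also have $(4p(1-p))^{3/2}\ge(4p(1-p))^{m/4}=(T^2\tau\tau')^{m/4}$.

Let $s_0=\mathbb E[q_0-g\mid O]$ and $\tilde a=\big(1+\frac12(g+s_0-q_0)\big)_+$, so that $\mathbb E[\tilde a\mid O]\ge1$. Lemmas C.3 and B.1 give
$$e^{s_0}I_O\ge Z^{-1}\mathbb E\mathbb E'\,\mathbf 1_{O\times O}\,\tilde a\tilde a'\,T^{m/2}e^{-\kappa T|\Delta y_e|^2/2}=\omega_\kappa\int_{e^\perp}\big(\mathbb E[\mathbf 1_O\,\tilde a\,N]\big)^2 .$$
Here $N$ is the Gaussian density on $e^\perp$ with mean $y_e(n,x)$ and covariance $\frac\tau{2\kappa}I_m$, and $\omega_\kappa=(2\pi/\kappa)^{m/2}/Z\to\omega$.

Suppose that each of these Gaussians gives mass at least $\pi_0$ to a set $V$. By the Cauchy–Schwarz inequality, the right side is then at least $\omega_\kappa\pi_0^2\Pi(O)^2/|V|$. Take logarithms, and use $q_0\le\frac m4(t^2-1)$ and $\log y\ge1-1/y$. We obtain
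$$\mathcal E(O)\ge\Pi(O)\log\frac{\omega_\kappa\pi_0^2\,\Pi(O)}{|V|}.\tag{17}$$

*Step 2: tails.* Split an arbitrary event $O$ using a fixed finite cover of $S^m$ by caps $\{n\cdot e\ge\frac12\}$, and the shells $2^j\le1+|x|<2^{j+1}$. Let $\pi_{ij}$ be the masses of the pieces.

By Lemma C.4, $\tau/\kappa\le2|x|/\log\kappa$. So on each piece, (17) applies with $\pi_0=\frac12$ and $V$ a ball of radius $C2^j$. The log-sum inequality gives $\sum\pi_{ij}\log(2^j\pi_{ij})\ge\Pi(O)\log(c\,\Pi(O))$. Therefore
$$\mathcal E(O)\ge\Pi(O)\log\Pi(O)-C\,\mathbb E[(1+|x|)\mathbf 1_O].\tag{18}$$

Put $M=\mathbb E|x|^2=\mathbb Et^2$, and let $\Omega$ be the whole space. Lemma C.4 gives
$$\mathcal E(\Omega)+\big(\ell-\tfrac m4\big)(M-1)=\mathbb E(q-g)\le0 .\tag{19}$$
Together with (18), this shows that $M$ is bounded.

*Step 3: weak convergence.* Let $\nu$ be a subsequential limit of the laws of $(n,x)$. Then $\int x\,d\nu=0$. By (15) and (16), for almost every $(n,x)$,
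$$\Pi\{x':n\cdot x'\ge n\cdot x\}\le e^{1+\ell}Z\to0 .$$
So $\nu$ satisfies the hypotheses of Lemma B.3.

On the bounded sets $O_i$ of that lemma, the Gaussian variances tend to zero uniformly. Apply (17) to each $O_i$, with $V$ an arbitrarily small neighborhood of $V_i$ and $\pi_0\to1$. Apply (18) to the complement of $\bigcup_iO_i$. By (9),
$$\liminf\mathcal E(\Omega)\ge\mathcal D-\delta-\frac m4\Big(\int|x|^2d\nu-1\Big)-C\sqrt\delta .$$
Since $\liminf M\ge\int|x|^2d\nu$ and $\delta$ is arbitrary, (19) forces $\mathcal D=0$. Thus the laws of $(n,x)$ converge to $\nu_*$.

*Step 4: uniform convergence.* Fix $0<\delta\le\frac1{10}$. For small $\lambda$, each set $\{|n'-e|<\delta,\ |x'-e|<\delta\}$ with $e\in S^m$ has mass at least $c_\delta$. Taking $e=n$ and using (15) and (16), we get
$$\kappa t\,(n\cdot x-1+\delta)\ge\log(c_\delta/Z)\ge\log\kappa\qquad\text{almost surely}.\tag{20}$$
In particular, $n\cdot x>1-\delta$. Also, $\kappa t'\ge(\log\kappa)/(2\delta)$ whenever $|x'|\le1+\delta$.

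Suppose $|x|\ge1+10\delta$, and take $e=x/|x|$. On the corresponding set, $n'\cdot(x-x')\ge0.7(|x|-1)$. Hence
$$\rho(x)\ge c_\delta\,\kappa^{0.35(|x|-1)/\delta}\ge c_\delta\,\kappa^3|x|^2 .$$
On the other hand, (15) and (16) give, almost surely,
$$\rho(x)\le1+\ell+\kappa t|x|-\tfrac\ell2t^2\le C(1+\kappa^2|x|^2).$$
These bounds are incompatible for large $\kappa$. Hence $|x|<1+10\delta$ almost surely, and (20) gives $\kappa t\ge(\log\kappa)/(11\delta)$. Since $\delta$ is arbitrary, the lemma follows. ∎

**Lemma C.6.** *For $|n|=1$ and $x$ close to $n$, let $f>0$ solve $|x+fn|=2$. Define*
$$\xi=\tfrac12(x+fn),\qquad v=\tfrac12(x-fn),\qquad\eta=v\cdot\xi,\qquad\beta=v-\eta\xi,$$
$$\theta=\frac{\xi-\eta\beta/8}{|\xi-\eta\beta/8|},\qquad\varphi=\frac{|v|^2}6-\frac{|x|^2-1}2=-\eta-\frac{|v|^2}3 .$$
*Then $|v|\le C|x-n|$. If $|x-n|$ and $|x'-n'|$ are sufficiently small, then*
$$e^\varphi n\cdot(x-x')+e^{\varphi'}n'\cdot(x'-x)\le|\Delta\theta|^2-c\big(|\Delta v|^2+(\Delta\varphi)^2\big)+C\big(|v|^2+|v'|^2\big)\mathbf 1_{\{|\Delta\theta|\ge1/4\}} .$$

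**Proof.** The first claim holds because $f=1+O(|x-n|)$.

Let $\Lambda$ be the left side of the inequality. A bar denotes the average over the two points. Put
$$B^2=\overline{|v|^2},\qquad S_0=|\Delta v|^2+B^2|\Delta\xi|^2 .$$
Since $|\xi|=|\xi'|=1$, we have $\bar\xi\cdot\Delta\xi=0$. Also $\Delta\eta=\bar\xi\cdot\Delta v+\bar v\cdot\Delta\xi$, so $(\Delta\eta)^2+(\Delta\varphi)^2\le CS_0$.

*The left side.* Since $f^2=1-2\eta+|v|^2$, we can write $e^\varphi/f=1+\zeta$, where $\zeta$ is a smooth function of $(\eta,|v|^2)$ satisfying
$$\zeta=\tfrac16\eta^2-\tfrac56|\beta|^2+O(|v|^3),\qquad\Delta\zeta=O\big(B\sqrt{S_0}\big).$$
Put $\alpha=fn\cdot\Delta x$ and $\alpha'=-f'n'\cdot\Delta x$. From $fn=\xi-v$ and $x=\xi+v$, we get
$$\alpha+\alpha'=|\Delta\xi|^2-|\Delta v|^2,\qquad\alpha-\alpha'=2(\bar\xi-\bar v)\cdot(\Delta\xi+\Delta v)=O\big(\sqrt{S_0}\big).$$
Since $\Lambda=(1+\bar\zeta)(\alpha+\alpha')+\frac12\Delta\zeta\,(\alpha-\alpha')$, it follows that
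$$\Lambda=\Big(1+\tfrac16\overline{\eta^2}-\tfrac56\overline{|\beta|^2}\Big)|\Delta\xi|^2-|\Delta v|^2+O(BS_0).\tag{21}$$

*The right side.* The difference $\theta-(\xi-\eta\beta/8)$ is smooth in $(\xi,v)$ and vanishes to fourth order in $v$. Hence
$$|\Delta\theta|^2=|\Delta\xi|^2-\tfrac14\Delta\xi\cdot\Delta(\eta\beta)+O(BS_0).$$
Put $y=\bar v\cdot\Delta\xi$. Applying the product rule for differences to $\eta\beta=\eta v-\eta^2\xi$ gives
$$\Delta\xi\cdot\Delta(\eta\beta)=\Delta v\cdot\big(\bar\eta\,\Delta\xi+y\,\bar\xi\big)+y^2-\overline{\eta^2}\,|\Delta\xi|^2 .$$
Because $\bar\xi\perp\Delta\xi$ and $|\bar\xi|\le1$, one quarter of the first term is at most $\frac12|\Delta v|^2+\frac1{32}\big(\overline{\eta^2}|\Delta\xi|^2+y^2\big)$. Subtracting (21), we obtain
$$|\Delta\theta|^2-\Lambda\ge\tfrac12|\Delta v|^2+\Big(\tfrac5{96}\overline{\eta^2}+\tfrac56\overline{|\beta|^2}\Big)|\Delta\xi|^2-\tfrac9{32}y^2-CBS_0 .\tag{22}$$

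*Small angles.* Suppose $|\Delta\xi|\le\frac12$. At each of the two points, $|v\cdot\Delta\xi|\le\frac12|\eta||\Delta\xi|^2+|\beta||\Delta\xi|$. Therefore
$$y^2\le\Big(\tfrac18\overline{\eta^2}+2\overline{|\beta|^2}\Big)|\Delta\xi|^2 .$$
Both $\frac5{96}-\frac9{256}$ and $\frac56-\frac9{16}$ exceed $\frac1{60}$. So for small $B$, the right side of (22) is at least $S_0/100$, which proves the claim in this case.

*Large angles.* If $|\Delta\xi|>\frac12$, then $|\Delta\theta|\ge\frac14$ for small $B$. Both $S_0$ and the right side of (22) are $O(B^2)$, so the indicator term covers this case. ∎
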